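# Limitation of Deep Capsule Networks and the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Capsule networks with more than a few routing layers often fail to train. This has been attributed to a sign symmetry of routing-by-agreement, and a bias term has been proposed as a remedy. We prove that random initialization is an obstacle with or without the symmetry. Fix the width and let the depth $L$ grow. Without a bias, training takes time at least doubly exponential in $L$, at every initialization scale. With a bias, the outcome depends on a Lyapunov exponent $\lambda$. If $\lambda\neq0$, noisy clipped gradient descent on the hinge loss stays at chance for exponentially many steps, on every balanced task with diffuse inputs. If $\lambda=0$, subexponentially many random restarts solve linearly separable tasks. Both theorems also hold for tanh networks, where they prove a fixed-width form of the hypothesis that very deep networks can be trained only at the edge of chaos. Finally, a structured initialization lets SGD train bias-free capsule networks in a number of steps independent of the depth.

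## 1 Introduction

A capsule is a vector of neurons whose direction describes the pose of an object and whose length says whether the object is present [2, 3]. *Routing-by-agreement* (RBA) [3] links the capsules of consecutive layers in order to build a parse tree. A tall parse tree needs many layers, but in the experiments of Peer, Stabinger and Rodríguez-Sánchez [1], RBA fails from five layers on. They proved that a bias-free network cannot tell $x$ from $-x$, hypothesized that this symmetry harms deep training, and observed that a bias helps.

Behind this lies a general question: which deep networks can be trained from a random initialization? Schoenholz et al. [4] hypothesized that arbitrarily deep networks are trainable only at the *edge of chaos*. This is the boundary between an ordered phase, where gradients vanish, and a chaotic phase, where they explode. Their evidence consists of experiments and an infinite-width calculation at initialization.

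The chaotic phase is the difficult side. Individual gradients are large there, and clipping prevents them from destabilizing training. We show that the clipped gradients of different examples cancel to exponential precision, and that they keep doing so for an exponentially long time.

Our results are the following.

- Bias-free RBA needs doubly exponential time from every standard initialization (Theorem 1).
- For RBA with a bias, and for tanh networks, noisy gradient descent needs exponential time in both phases (Theorem 2, our main result). For truncated normal weights, this covers all but finitely many variances.
- At the edge of chaos, the exponential barrier disappears for random restarts (Theorem 3).
- The sign symmetry does not itself prevent deep training. From a suitable initialization, SGD approaches the best accuracy that the symmetry permits (Theorem 4).

Section 2 reviews earlier work. Section 3 proves Theorems 1–3, and Section 4 gives the new initialization. Section 5 compares the results with published experiments, and Section 6 states what remains open.

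## 2 Related Work

Mitterreiter et al. [6] and Everett et al. [7] documented dying capsules in deep networks, and [6] showed that small capsules receive small gradients. Gugglberger et al. [8] countered the problem with residual connections. These works do not bound the training time.

Poole et al. [5] found the order-to-chaos transition in wide networks, and Xiao et al. [9] studied its effect on the infinite-width tangent kernel. At finite width, Kogler et al. [10] computed Lyapunov exponents of leaky ReLU networks, and Caesar [11] studied the shift of the transition. Related thresholds for stochastic transformers appear in [12]. Exponential training times are known for deep *linear* networks [13, 14], and very deep narrow ReLU networks fail because they are inactive at initialization [15]. We know of no earlier finite-width lower bound on training time that covers the chaotic phase of a nonlinear network.

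Several of our tools are borrowed. Deriving mixing of the two-point motion from a positive Lyapunov exponent is a method from random dynamical systems [16–18], and we use the weighted norms of Hairer and Mattingly [19]. Comparing noisy descent with a label-free process is due to Abbe and Sandon [20] and Abbe et al. [21]. Our additions are a proof that routing layers are nondegenerate enough for this method (Lemma 2) and a sign-flip argument that extends mixing to clipped gradients (Lemmas 3 and 8).

Section 4 combines lazy training [22, 23], the observation that depth can act as width [24], and the register construction of Kidger and Lyons [25].

## 3 Limitation of deep capsule networks

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm and the operator norm. Positive constants $c,C$ may change from line to line. They may depend on the layer architecture, the initialization law and the data, but never on $L$.

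A capsule layer receives $h=(u_1,\dots,u_J)\in\mathbb R^N$, where $u_i\in\mathbb R^d$ and $N=Jd$. It forms the votes $\hat u_{j|i}=W_{ij}u_i$, sets $b_{ij}=0$, and repeats the following $r\ge1$ times:

$$
c_{ij}=\frac{e^{b_{ij}}}{\sum_k e^{b_{ik}}},\qquad s_j=\sum_i c_{ij}\hat u_{j|i}+\beta_j,\qquad v_j=g(s_j),\qquad b_{ij}\leftarrow b_{ij}+v_j\cdot\hat u_{j|i}.
$$

Its output is $F(\theta,h)=(v_1,\dots,v_J)$. Here $\beta_j$ is the bias of [1], and the squashing function is

$$
g(s)=\gamma(|s|^2)\,s,\qquad \gamma(q)=\frac{q}{(1+q)\sqrt{q+\epsilon}}.
$$

The choice $\epsilon=0$ is that of [3]. The choice $\epsilon>0$ is the numerically safe version, which is real analytic. In both cases $|g(s)|\le\min(1,|s|^2)$, the derivative $Dg$ is locally Lipschitz, and $Dg(0)=0$. The profile $\varphi(t)=t\gamma(t^2)$ has positive derivative for $t>0$ and tends to $1$.

We will use the following observation:

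> $(*)$ If $W_{ij}$ and $\beta_j$ do not depend on $j$, then $c_{ij}=1/J$ throughout. Thus a layer can output $J$ copies of $g(Ah+\beta)$, for any $d\times N$ matrix $A$ and any $\beta$.

A network computes $h_0=x$, then $h_\ell=F(\theta_\ell,h_{\ell-1})$ for $\ell\le L$, and finally the score $f_\theta(x)=\Phi(\theta_{L+1},h_L)$. The output layer routes to two capsules, and $\Phi=|v_1|^2-|v_2|^2$. Inputs and states lie in the product $X$ of $J$ closed unit balls.

A *tanh network* has $F=\tanh(Wh+\beta)$, $\Phi=\tanh(w\cdot h+\beta)$ and $X=[-1,1]^N$. We treat its state as a single block, so $J=1$ and $d=N$.

The prediction is $+1$ if $f_\theta(x)\ge0$ and $-1$ otherwise. Its accuracy on random data $(x,y)\in X\times\{\pm1\}$ is $\operatorname{acc}(\theta)$.

A *standard initialization* draws all parameters independently, with one density for the weights and one for the biases. Each density is supported on some interval $[-R,R]$ and is positive and Lipschitz there. This includes uniform and truncated normal laws of any scale. We write $\Theta$ for the resulting box of parameters of one layer.

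### 3.2 Routing-by-agreement without a bias

Let $M_\ell$ be the largest capsule norm in $h_\ell$, let $w_\ell$ be the largest $|W_{ij}|$ in layer $\ell$, and put $\kappa(w)=we^{2rw}$.

**Lemma 1.** *Without a bias, $M_\ell\le(\kappa(w_\ell)M_{\ell-1})^2$.*

*Proof.* Votes have norm at most $w_\ell M_{\ell-1}\le w_\ell$. Hence $|b_{ij}|\le rw_\ell$ and $c_{ij}\le e^{2rw_\ell}/J$. This gives $|s_j|\le\kappa(w_\ell)M_{\ell-1}$, and $|v_j|\le|s_j|^2$. ∎

An optimizer has *gain* $K$ if its iterates satisfy

$$
|\theta^{t+1}-\theta^t|\le K\max_{t'\le t}\ \sup_{x\in X}\ |D_\theta v(\theta^{t'},x)|,
$$

where $v$ collects the output capsules. This covers SGD, momentum, and Adam with a positive stabilizing constant. Any data and any loss that is Lipschitz in $v$ are allowed, including the margin loss of [3].

**Theorem 1.** *Take a bias-free RBA network with a standard initialization. For every $p>0$ there is a $k$ such that, for all large $L$, the following holds with probability at least $1-p$. During the first $\exp(2^{L-k})/K$ steps of any optimizer of gain $K$, every output capsule has norm at most $\exp(-2^{L-k})$ on every input.*

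*Proof.* Let $\bar\kappa\ge1$ bound $\kappa(w_\ell)$ for all parameters within distance $1$ of $\Theta$. Choose $\delta\in(0,1]$ with $\bar\kappa^2\kappa(2\delta)^2\le1/e$. The events $w_\ell\le\delta$ are independent and have the same positive probability. So for a suitable $k$, with probability at least $1-p$, one of them occurs at a layer $m\le k-1$.

Let $|\theta-\theta^0|\le\delta$ and $Y_\ell=\bar\kappa^2M_\ell$. Lemma 1 gives $Y_m\le1/e$ and $Y_\ell\le Y_{\ell-1}^2$. Therefore $M_L\le\exp(-2^{L-k+1})$.

The final preactivations of the output layer have norm at most $CM_L$ and are $C^L$-Lipschitz in $\theta$. Since $|Dg(s)|\le C|s|$, for large $L$ we get

$$
|v|+|D_\theta v|\le C^L\exp(-2^{L-k+1})\le\delta\exp(-2^{L-k}).
$$

The optimizer therefore cannot leave the ball of radius $\delta$ in the stated time. ∎

### 3.3 Routing-by-agreement with a bias

For the rest of Section 3, the network has a standard initialization and is one of the following:

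- an RBA network with a bias, $\epsilon>0$ and $d\ge4$;
- a tanh network with $N\ge4$.

In both cases

$$
F(\theta,h)=\Psi\big((W_iu_i)_{i\le J},\beta\big)\tag{1}
$$

with $\Psi$ real analytic, where $W_i$ stacks the matrices that act on $u_i$. We write $DF$ for the derivative in $h$, and $F^n$ for a composition of $n$ independent layers.

A *pair state* $(h,h',\xi,\xi')$ consists of two states and a tangent vector at each. A layer maps it to $(F(h),F(h'),DF(h)\xi,DF(h')\xi')$. We call it *proper* if $h\ne h'$ and $\xi,\xi'\ne0$. We call it *spread* if $u_i,u_i',\xi_i,\xi_i'$ are linearly independent in every block $i$.

**Lemma 2.** *Three random layers turn any proper state into a spread state almost surely.*

*Proof.* The product of the $J$ Gram determinants is analytic in the parameters. It thus suffices to find one choice of parameters, not necessarily in $\Theta$, for which it is nonzero.

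*Tanh.* Choose a row $w$ that is not orthogonal to $h-h'$, $\xi$ or $\xi'$. As functions of $\beta$,

$$
\tanh(\beta+w\cdot h),\quad\tanh(\beta+w\cdot h'),\quad\tanh'(\beta+w\cdot h),\quad\tanh'(\beta+w\cdot h')
$$

are linearly independent, because their complex poles differ in position or order. So some four values of $\beta$ give an invertible matrix of values. Four neurons with row $w$ and these biases make the state spread. A spread state is proper, so we can repeat this.

*RBA.* We use only layers of the form $(*)$. Let

$$
\mathcal R=\{(a_0,a_1,a_2):a_0(h-h')+a_1\xi+a_2\xi'=0\}.
$$

Suppose first that $\mathcal R=0$. Choose $A,\beta$ with $Ah+\beta=e_1$, $Ah'+\beta=e_2$, $A\xi=e_3$ and $A\xi'=e_4$. Since $Dg(s)p=\gamma p+2\gamma'(s\cdot p)s$, each new block consists of $\gamma(1)e_1,\dots,\gamma(1)e_4$. This state is spread and again has $\mathcal R=0$.

Otherwise $\dim\mathcal R$ is $1$ or $2$. It suffices to lower it with one layer while keeping the state proper.

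Some triple in $\mathcal R$ has $a_1\xi\ne a_2\xi'$. Indeed, if a nonzero triple has $a_1\xi=a_2\xi'$, then $a_1\ne0$, and $(a_0,2a_1,0)$ is as required. Put $p_0=A(h-h')$, $p_1=A\xi$ and $p_2=A\xi'$. A generic $A$ is injective on the span of $h-h',\xi,\xi'$ and satisfies $p_0\cdot(a_1p_1-a_2p_2)\ne0$ for this triple.

As $d\ge4$, there is a vector $m\ne0$ orthogonal to $p_0,p_1,p_2$. Scale it so that $\gamma'\neq0$ at $|m|^2+|p_0|^2/4$. Choose $\beta$ so that the two preactivations are $m\pm p_0/2$. The new difference and tangent vectors are

$$
\gamma p_0,\qquad \gamma p_1+\gamma'(p_0\cdot p_1)(m+p_0/2),\qquad \gamma p_2-\gamma'(p_0\cdot p_2)(m-p_0/2),
$$

and all three are nonzero. Separate the component along $m$ from the rest. Any relation $(a_0,a_1,a_2)$ among the new vectors then satisfies

$$
p_0\cdot(a_1p_1-a_2p_2)=0,\qquad\Big(a_0+\frac{\gamma'}{2\gamma}\,p_0\cdot(a_1p_1+a_2p_2),\ a_1,\ a_2\Big)\in\mathcal R.
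$$

This embeds the new relations in a proper subspace of $\mathcal R$. ∎

**Lemma 3.** *For every $\delta>0$ there is a $p>0$ with the following property. From any proper state with $|h-h'|\ge\delta$, the law of the pair state after four layers dominates $p\nu$ for a probability measure $\nu$ such that:*

1. *the laws of $(h,h')$ and of $(h,\xi/|\xi|)$ under $\nu$ do not depend on the starting state;*
2. *$\nu$ is invariant under $\xi\mapsto-\xi$.*

*Proof.* By linearity we may assume $|\xi|=|\xi'|=1$, so the starting states form a compact set. Let $\Gamma$ be the smallest Gram determinant after three layers. By Lemma 2 and compactness, $\max_{\Theta^3}\Gamma$ is bounded below. By uniform continuity, $\Gamma\ge c$ with probability at least $c$.

Condition on three such layers. Let $u_i,u_i'$ now denote the resulting blocks, and let $\hat\xi,\hat\xi'$ be the resulting tangent vectors, normalized. The weights of the fourth layer enter through

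$$
Y=(Y^1,Y^2,Y^3,Y^4)=(W_iu_i,\ W_iu_i',\ W_i\hat\xi_i,\ W_i\hat\xi_i')_{i\le J}.
$$

The linear map $W\mapsto Y$ is onto, with singular values bounded above and below. The density of $W$ is bounded below near $0$. Hence the law of $Y$ dominates a fixed multiple of the uniform law on a fixed cube centered at $0$. By (1), the next state is

$$
\big(\Psi(Y^1,\beta),\ \Psi(Y^2,\beta),\ |\xi|\,D\Psi(Y^1,\beta)Y^3,\ |\xi'|\,D\Psi(Y^2,\beta)Y^4\big).
$$

Let $\nu$ be its law when $Y$ is uniform on the cube, averaged over the first three layers given $\Gamma\ge c$. Property 1 is immediate. Property 2 follows from the symmetry $Y^3\mapsto-Y^3$. ∎

**Lemma 4.** *Let $H(\theta,z)$ be real analytic on a Euclidean space. Suppose $H(\cdot,z)\not\equiv0$ for every $z$ in a compact set. Then there is an $a>0$ such that $\mathbb P(|H(\theta,z)|\le t)\le Ct^a$ for all these $z$ and all $t>0$.*

*Proof.* At each $(\theta_0,z_0)$, some component of $H$ has a nonzero derivative of some order $k\ge0$ along some direction in $\theta$. This derivative stays bounded away from zero on a product of small balls. If $k=0$, the sublevel set there is empty for small $t$.

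If $k\ge1$, apply van der Corput's sublevel estimate on lines in that direction. It states that $|\psi^{(k)}|\ge c$ on an interval implies that $\{|\psi|\le t\}$ has length at most $C_k(t/c)^{1/k}$ [26]. Fubini's theorem and a finite cover finish the proof. ∎

On the compact set $\mathcal K=\{(h,\xi,t):h,\,h+t\xi\in X,\ |\xi|=1,\ t\ge0\}$, define the stretch factor

$$
\Lambda_n(h,\xi,t)=\Big|\int_0^1DF^n(h+st\xi)\,\xi\,ds\Big|.
$$

It equals $|F^n(h+t\xi)-F^n(h)|/t$ for $t>0$, and $|DF^n(h)\xi|$ for $t=0$. We have $\Lambda_1\le C$, and Lemma 2 shows that Lemma 4 applies to it. Moreover, $\Lambda_n$ is a product of $n$ one-layer factors. Conditioning layer by layer gives an $\bar a\in(0,1]$ with

$$
\sup_{\mathcal K}\ \mathbb E\,e^{\bar a|\log\Lambda_n|}\le C^n.\tag{2}
$$

**Lemma 5.** *There is a real number $\lambda$, the Lyapunov exponent, with $|\mathbb E\log\Lambda_n(h,\xi,0)-n\lambda|\le C$ for all $n,h,\xi$. For every $\zeta>0$ there are $n\ge4$ and $\delta>0$ such that, for all small $a>0$,*

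$$
\mathbb E\,\Lambda_n(h,\xi,t)^{\pm a}\le e^{an(\pm\lambda+\zeta)}\qquad(t\le\delta),\tag{3}
$$

$$
\mathbb E\,\Lambda_m(h,\xi,0)^{\pm a}\le Ce^{am(\pm\lambda+\zeta)}\qquad(m\ge1).\tag{4}
$$

*Proof.* Every $h$ has a partner $h'\in X$ at distance at least $1$. So Lemma 3 gives Doeblin's condition for the chain $(h,\xi/|\xi|)$. Its law therefore converges exponentially fast in total variation, uniformly in the starting point. The function $\mathbb E\log\Lambda_1(h,\xi,0)$ is bounded by (2). Let $\lambda$ be its stationary mean. Summing over the layers proves the first claim.

Choose $n\ge4$ so that the constant in that claim is at most $n\zeta/4$. By (2), the variables $\log\Lambda_n$ are uniformly integrable, so their mean is continuous on $\mathcal K$. It is thus within $n\zeta/2$ of $n\lambda$ for $t\le\delta$, if $\delta$ is small. Again by (2), uniformly on $\mathcal K$,

$$
\mathbb E\Lambda_n^{\pm a}=1\pm a\,\mathbb E\log\Lambda_n+O(a^2).
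$$

This gives (3). Iterating it at $t=0$, with (2) for the remaining layers, gives (4). ∎

We call the initialization *ordered* if $\lambda<0$, *chaotic* if $\lambda>0$, and at the *edge of chaos* if $\lambda=0$.

**Lemma 6.** *Fix $R$ and the bias law, and draw the weights from $\mathcal N(0,\sigma^2)$ conditioned on $[-R,R]$. Then $\lambda$ is continuous in $\sigma$, negative for small $\sigma$, and zero for only finitely many $\sigma$.*

*Proof.* The weight density is proportional to $e^{-sw^2/2}$ with $s=\sigma^{-2}$. It defines a standard initialization for every real $s$. The transition operator of the chain $(h,\xi/|\xi|)$, acting on bounded measurable functions, depends analytically on $s$. By (2), so does the function $\mathbb E\log\Lambda_1(\cdot,\cdot,0)$.

Doeblin's condition makes $1$ a simple isolated eigenvalue. The spectral projection of such an eigenvalue is analytic [27, Ch. VII], so $\lambda$ is analytic in $s\in\mathbb R$. By (1), $|DF|\le C|W|$, so $\lambda\to-\infty$ as $s\to\infty$. The zeros in $[0,\infty)$ are therefore isolated and bounded. ∎

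All three cases occur for tanh networks. Take biases uniform on $[-R,R]$ with $R=10^4$, take $\sigma=R/(10\sqrt N)$, and let $N$ be large. For any $h$ and unit $\xi$, a neuron has $|w\cdot\xi|\ge\sigma$, $|w\cdot h|\le R/2$ and $|w\cdot h+\beta|\le1$ with probability at least $0.3/R$. Each such neuron adds at least $0.16\sigma^2$ to $\Lambda_1^2$. So $\Lambda_1\ge2$, except with probability exponentially small in $N$. A single neuron gives $\log\Lambda_1\ge\log|w\cdot\xi|-2R(N+1)$, and this bound has $L^2$ norm $O(N)$. Hence $\lambda>0$, and Lemma 6 supplies the other two cases.

### 3.4 Training in the ordered and the chaotic phase

In this subsection the labels are balanced, so $\mathbb Ey=0$. If $\lambda>0$, we also assume that the inputs are *diffuse*: two independent inputs satisfy $\mathbb E|x-x'|^{-a}<\infty$ for some $a>0$. Any bounded density on a compact submanifold of positive dimension qualifies.

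Since $|f_\theta|<1$, the hinge loss equals $1-yf_\theta(x)$. Let $\operatorname{clip}$ be any odd, bounded, Lipschitz function, such as truncation to $[-1,1]$. *Noisy gradient descent* is the iteration

$$
\theta^{t+1}=\theta^t+\eta\,G(\theta^t)+\tau Z^t,\qquad G_k(\theta)=\mathbb E_{x,y}\big[y\operatorname{clip}(\partial_kf_\theta(x))\big],
$$

with independent standard Gaussian vectors $Z^t$. All parameters are trained, and derivatives pass through the routing iterations.

Suppose parameter $k$ belongs to layer $\ell\le L$. Then $\partial_kf_\theta(x)=\nabla_h\Phi\cdot\xi_L$, where the bounded tangent vector $\xi_\ell=\partial_kF(\theta_\ell,h_{\ell-1})$ is propagated through the later layers.

Our goal is the following bound at initialization, uniformly in $k$:

$$
\mathbb E\,G_k(\theta)^2+\mathbb E\big(\operatorname{acc}(\theta)-\tfrac12\big)^2\le Ce^{-cL}.\tag{5}
$$

**Lemma 7.** *If $\lambda<0$, then (5) holds.*

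*Proof.* Apply Lemma 5 with $\zeta=|\lambda|/2$, and put $\varrho(h,h')=\min(1,|h-h'|/\delta)^a$. If $|h-h'|\le\delta$, then by (3), $n$ layers contract $\varrho$ in mean by a fixed factor. This is also true if $|h-h'|>\delta$. Indeed, with fixed positive probability, the $n$-th layer has weights so small that it maps $X$ into a set of diameter $\delta/2$. Thus for any two inputs,

$$
\mathbb E|h_m-h'_m|\le Ce^{-cm}.\tag{6}
$$

Fix a small $s>0$. If $\ell\le(1-s)L$, then (4) gives

$$
\mathbb E|\operatorname{clip}(\partial_kf_\theta(x))|\le C\,\mathbb E|\xi_L|^a\le Ce^{-csL}.
$$

If $\ell>(1-s)L$, then $\partial_kf_\theta$ is a $C^{sL+2}$-Lipschitz function of $h_{\ell-1}$. For small $s$, (6) gives $\mathbb E|\partial_kf_\theta(x)-\partial_kf_\theta(0)|\le Ce^{-cL}$. Since $\mathbb Ey=0$, we may subtract $\operatorname{clip}(\partial_kf_\theta(0))$ inside $G_k$. In both cases $\mathbb E|G_k|\le Ce^{-cL}$.

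Setting the output weights to zero shows that $\Phi(\cdot,h)\not\equiv0$, so Lemma 4 applies to $\Phi$. The predictions at $x$ and at $0$ differ only if $|f_\theta(0)|\le t$ or $|f_\theta(x)-f_\theta(0)|>t$. This has probability at most $Ct^{c}+Ce^{-cL}/t$, which is exponentially small for a suitable $t$. A constant prediction has accuracy $\frac12$, so $\mathbb E|\operatorname{acc}-\frac12|\le Ce^{-cL}$.

Both quantities are bounded, so (5) follows. ∎

**Lemma 8.** *If $\lambda>0$, then (5) holds.*

*Proof.* Apply Lemma 5 with $\zeta=\lambda/2$. Take $a$ so small that $V(h,h')=|h-h'|^{-a}$ is integrable over pairs of inputs. Let $P$ be the transition operator of $n$ layers. Using (3) for close pairs and (2) for the others, we get

$$
PV\le\kappa V+K\quad\text{for some }\kappa<1,\ K>0.\tag{7}
$$

Fix $V_0>2K/(1-\kappa)$. Lemma 3 applies on $\{V\le V_0\}$ with some $p>0$, and its conclusions persist through the remaining $n-4$ layers.

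Let $U_\theta(x)$ be either the prediction or $\operatorname{clip}(\partial_kf_\theta(x))$. We must bound

$$
\mathbb E_\theta\big(\mathbb E_{x,y}\,yU_\theta(x)\big)^2=\mathbb E_{x,y,x',y'}\Big[yy'\ \mathbb E_\theta\,U_\theta(x)U_\theta(x')\Big].\tag{8}
$$

*The prediction and the upper layers.* Harris' theorem [19] assumes (7) and a common minorizing measure on $\{V\le V_0\}$. It gives a probability measure $\pi$ with $|P^j\phi-\pi(\phi)|\le Ce^{-cj}(1+V)$ for all $|\phi|\le1$.

Let $m=\lfloor L/2\rfloor$. Suppose that $U_\theta$ is the prediction, or that parameter $k$ lies above layer $m$. Averaging over the layers above $m$ writes the inner expectation in (8) as $\mathbb E\phi(h_m,h_m')$, with $\phi$ bounded independently of $L$. This is within $Ce^{-cL}(1+V(x,x'))$ of a number that does not depend on $x,x'$. That number cancels because $\mathbb Eyy'=0$.

*The lower layers.* Now let parameter $k$ lie in a layer $\ell\le m$. Averaged over the output layer, $U_\theta(x)U_\theta(x')$ is a bounded function $\chi$ of the pair state at layer $L$. It is odd in $\xi$ and odd in $\xi'$. Averaging over further layers preserves these properties.

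For such functions put $\|\chi\|=\sup|\chi|/(1+bV)$, where $b=p/(2K)$. They vanish if $\xi=0$ or $\xi'=0$, so only proper states matter. The measure $\nu$ of Lemma 3 is symmetric in $\xi$ and integrates them to zero. Hence

$$
\begin{aligned}
|P\chi|&\le\|\chi\|\,(1-p+bPV)\le\|\chi\|\,\big(1-\tfrac p2+\kappa bV\big)&&\text{if }V\le V_0,\\
|P\chi|&\le\|\chi\|\,(1+bPV)\le\|\chi\|\,\big(1+\tfrac{1+\kappa}2\,bV\big)&&\text{if }V>V_0.
\end{aligned}
$$

In both cases the last factor is at most $(1-c)(1+bV)$. So $\|P\chi\|\le(1-c)\|\chi\|$. Iterating from layer $L$ down to layer $\ell$ gives

$$
|\mathbb E_\theta\,U_\theta(x)U_\theta(x')|\le Ce^{-c(L-\ell)}\big(1+\mathbb EV(h_\ell,h'_\ell)\big)\le Ce^{-cL/2}\big(1+V(x,x')\big).
$$

The last step uses (7) and (2). Integrating over the data bounds (8). ∎

**Theorem 2.** *Let $\lambda\ne0$. There are $c,C>0$ such that the following holds whenever $T$, $\eta$ and $1/\tau$ are at most $e^{cL}$. With probability at least $1-C(e^{-cL}+L\tau\sqrt T)$, noisy gradient descent satisfies*

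$$
\big|\operatorname{acc}(\theta^t)-\tfrac12\big|\le e^{-cL}\qquad\text{for all }t\le T.
$$

*In particular, with noise $\tau=e^{-cL}$ it stays at chance for $e^{cL}$ steps, except with exponentially small probability.*

*Proof.* There are $O(L)$ parameters. By Lemmas 7 and 8, we can therefore fix $c$ with

$$
\mathbb E|G|^2+\mathbb E(\operatorname{acc}-\tfrac12)^2\le Ce^{-10cL}.
$$

Call a point of the initialization box *bad* if $|G|$ or $|\operatorname{acc}-\frac12|$ exceeds $e^{-4cL}$ there. By Markov's inequality, $\theta^0$ is bad with probability at most $Ce^{-2cL}$.

We may assume $L\tau\sqrt T\le1$. Consider the random walk obtained by setting $\eta=0$. Each coordinate has a bounded initial density, and its expected maximal displacement is at most $2\tau\sqrt T$. So the walk leaves the box by time $T$ with probability at most $CL\tau\sqrt T$.

Inside the box, the density of one coordinate at time $t$ exceeds its initial value by at most $C\tau\sqrt T\le C/L$, by the Lipschitz condition. The initial densities are bounded below, so the joint density grows by at most a constant factor. The walk thus visits a bad point with probability at most $C(T+1)e^{-2cL}$.

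At any other point of the box, a descent step and a walk step are Gaussians whose means differ by at most $\eta e^{-4cL}$. Their total variation distance is at most $\eta e^{-4cL}/\tau\le e^{-2cL}$. Coupling the two processes step by step adds at most $Te^{-2cL}$ to the failure probability. ∎

### 3.5 The edge of chaos

The next lemma needs only locally Lipschitz derivatives. It therefore also holds without a bias and for $\epsilon=0$. For a parameter change $\Delta$, write $|\Delta|_1=\sum_\ell|\Delta_\ell|$.

**Lemma 9.** *Let the parameters of each layer lie in a fixed bounded set. Suppose all products of consecutive layer Jacobians along the forward pass of $x$ have norm at most $B$, where $B\ge1$. If $|\Delta|_1\le c/(B^2L)$, then for every layer $\ell$,*

$$
|\nabla_{\theta_\ell}f_{\theta+\Delta}(x)|\le CB,\qquad|\nabla_{\theta_\ell}f_{\theta+\Delta}(x)-\nabla_{\theta_\ell}f_\theta(x)|\le CB^3L|\Delta|_1.
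$$

*Consequently, $f_{\theta+\Delta}(x)=f_\theta(x)+\nabla_\theta f_\theta(x)\cdot\Delta+O(B^3L|\Delta|_1^2)$.*

*Proof.* Let $E_n$ be the norm of the change in $h_n$. Taylor expansion gives $E_n\le CB\sum_{m\le n}(|\Delta_m|+E_{m-1}^2)$. By induction, $E_n\le2CB|\Delta|_1$. So each Jacobian changes by $O(B|\Delta|_1)$.

Expand the change in a product of Jacobians as a telescoping sum. Induction on the length shows that the new products have norm at most $2B$ and differ from the old ones by $O(B^3L|\Delta|_1)$. The chain rule gives the claim. ∎

**Theorem 3.** *Let $\lambda=0$. Suppose that $y\,(n_*\cdot x)\ge\mu>0$ almost surely, for some unit vector $n_*$. Then a randomly initialized network has accuracy $1$ with probability $e^{-o(L)}$.*

*Proof.* Fix $\zeta>0$ and put $B=e^{\zeta L}$. Let $W$ be the $N\times N$ matrix of first-layer weights, and consider the forward pass with $W$ replaced by $0$. This pass does not depend on $x$.

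The first-order effect of $W$ on $h_1$ is $MWx$. Here $M=\operatorname{diag}(\tanh'\beta)$ or $M=\operatorname{diag}(Dg(\beta_j))/J$, and $M$ is invertible almost surely. Apply (4), Markov's inequality and a union bound. With probability tending to $1$, all Jacobian products of the layers $2,\dots,L$ have norm at most $B$, and the full product maps $Me_1$ to a vector of norm at least $1/B$. Let $\xi$ be the direction of that vector.

The box of the output layer contains a point with $\Phi(\cdot,h_L)=0$ and $|\nabla_h\Phi\cdot\xi|\ge c$, uniformly in $h_L$ and $\xi$. To see this, let $\kappa$ be a small constant and let $[-R,R]$ be the bias interval.

- For tanh, take $w=\kappa\xi$ and $\beta=-\kappa\,\xi\cdot h_L$.
- For RBA, take $W_{i1}=\kappa e_1\xi_i^\top$, $W_{i2}=0$, $\beta_1=\frac R2e_1$ and $\beta_2=te_1$. Then $\Phi=\varphi(R/2)^2-\varphi(t)^2+O(\kappa)$ has a zero with $t\in[R/4,R]$. Also $\nabla_h\Phi\cdot\xi=\kappa\varphi(R/2)\varphi'(R/2)+O(\kappa^2)$.

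So with conditional probability at least $B^{-C}$, we have $|\Phi|\le B^{-7}$ and $|\nabla_h\Phi\cdot\xi|\ge c/2$. For $|W|=O(B^{-5})$, Lemma 9 then gives

$$
f_\theta(x)=\omega\cdot Wx+O(LB^{-7}),\qquad|\omega|\ge c/B,
$$

where $\omega$ does not depend on $x$ or $W$.

With conditional probability at least $B^{-C}$, the matrix $B^5W$ lies within $\mu/(2\sqrt N)$ of $\omega n_*^\top/|\omega|$. In that case $yf_\theta(x)\ge cB^{-6}-CLB^{-7}>0$ for large $L$. The exponents $C$ depend only on the number of parameters in a layer, and $\zeta$ was arbitrary. ∎

For a balanced, diffuse task of this kind, Theorems 2 and 3 give a dichotomy. Allow random restarts of noisy gradient descent with $\tau=e^{-cL}$. Then $e^{o(L)}$ restarts and steps suffice to find a perfect classifier if and only if $\lambda=0$.

## 4 Initializing RBA for arbitrary depth

We now remove the bias again and allow any $\epsilon\ge0$. The score is then even in $x$ for all weights [1]. Assume $J\ge3$ and $L\ge4$. Let the inputs lie on the unit sphere of a subspace of dimension $d_0\le d/2$, which we identify with $\mathbb R^{d_0}$. We write capsules as pairs $(x,\tilde x)\in\mathbb R^{d_0}\times\mathbb R^{d_0}$, padded with zeros.

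### 4.1 The initialization

Suppose a capsule casts votes of norm $a$ for $k$ upper capsules and zero votes for the rest. Suppose also that these $k$ capsules receive no other votes. They then keep the directions of their votes and have norm $S_k(a)=\varphi(\bar ca)$, where $\bar c\ge1/J$ is the final coupling coefficient.

By induction on the routing iterations, $S_k$ is nondecreasing. It is also bounded, so some $a>0$ satisfies $0\le aS_2'(a)\le S_2(a)$. Put $\rho=S_2(a)$ and $\psi(t)=\operatorname{sign}(t)S_1(\rho|t|)$. Define $\theta^0$ as follows, with all unlisted matrices equal to zero.

- Layer 1 maps $x$ to $J$ copies of $(\rho x,0)$, using $(*)$.
- Layer $\ell\in\{2,\dots,L\}$ has $W_{11}=W_{12}=(a/\rho)I$ and $W_{23}=e_1(z_\ell,0)^\top$. The $z_\ell$ are independent and uniform in the unit ball of $\mathbb R^{d_0}$.
- The output layer has $W_{11}(x,\tilde x)=(x+\tilde x,0)$ and $W_{12}(x,\tilde x)=(x-\tilde x,0)$.

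**Lemma 10.** *We have $f_{\theta^0}=0$, and all Jacobian products have norm at most $C$. Moreover, there is a $\kappa>0$ such that for $2\le\ell<L$, adding $(0,\omega)e_1^\top$ to $W_{31}$ in layer $\ell+1$ changes $f(x)$ to first order by $\kappa\,\psi(z_\ell\cdot x)\,\omega\cdot x$.*

*Proof.* Capsules 1 and 2 of a layer $\ell\ge2$ are the image of the previous capsule 1 under $u\mapsto S_2(a|u|/\rho)\,u/|u|$. This map fixes the sphere of radius $\rho$ pointwise, and its radial derivative there lies in $[0,1]$. Capsule 3 depends only on the previous capsule 2 and equals $\psi(z_\ell\cdot x)e_1$. The other capsules vanish. This bounds the Jacobian products. The two output votes coincide, so $f_{\theta^0}=0$.

The perturbation creates the vote $\hat u_{1|3}=\psi(z_\ell\cdot x)(0,\omega)$, which is orthogonal to $(x,0)$. We show by induction that no logit changes to first order.

*Base case:* All logits start at zero.

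*Inductive step:* If the logits are unchanged, then only $s_1$ changes, by $\hat u_{1|3}/J$. This change is orthogonal to $s_1$, so $v_1$ changes by a positive multiple of it. By orthogonality, neither $v_1\cdot\hat u_{1|1}$ nor $v_1\cdot\hat u_{1|3}$ changes to first order.

Thus capsule 1 becomes $(\rho x,\tilde x)$, where $\tilde x$ is a fixed positive multiple of $\psi(z_\ell\cdot x)\omega$. The later hidden layers preserve this tangential change. To first order, the output votes have norms $\rho\pm x\cdot\tilde x$.

Finally, if the output votes have norms $t_1\ge t_2$, induction on the iterations gives $c_{11}\ge\frac12\ge c_{12}$. Hence $f\ge\varphi(t_1/2)^2-\varphi(t_2/2)^2$. The derivative of $f$ along $(\rho+t,\rho-t)$ at $t=0$ is therefore a positive constant. ∎

### 4.2 Training

Let $z$ be uniform in the unit ball. For a map $\omega$ with $\|\omega\|^2=\mathbb E|\omega(z)|^2<\infty$, put

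$$
H_\omega(x)=\mathbb E_z\big[\psi(z\cdot x)\,\omega(z)\cdot x\big].
$$

**Lemma 11.** *The functions $H_\omega$ are dense in the even continuous functions on the sphere.*

*Proof.* By the Hahn–Banach theorem, it suffices to show that an even signed measure $m$ that annihilates them is zero. For each coordinate $k$, the measure $\nu=x_km$ is odd and satisfies $\int\psi(z\cdot x)\,d\nu=0$ for $|z|\le1$.

If $\epsilon>0$, this identity extends to all $z$ by analyticity. Scaling $z$ to infinity gives $\int\operatorname{sign}(z\cdot x)\,d\nu=0$. If $\epsilon=0$, scaling $z$ to zero gives $\int(z\cdot x)|z\cdot x|\,d\nu=0$ for all $z$. Taking the distributional Laplacian in $z$ gives the sign identity for almost every $z$.

Squaring the sign identity and averaging over $z$ yields $\iint\arcsin(x\cdot x')\,d\nu\,d\nu=0$. The odd Taylor coefficients of $\arcsin$ are positive and summable, and $\iint(x\cdot x')^j\,d\nu\,d\nu=|\int x^{\otimes j}d\nu|^2$. So all odd moments of $\nu$ vanish. Since $\nu$ is odd, $\nu=0$. Hence $m=\sum_kx_k^2\,m=0$. ∎

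Let $\mathcal L(H)=\mathbb E(1-yH(x))_+$. We train all weights by SGD on the loss $(1-\alpha yf_\theta(x))_+$, with one fresh example in each of $T$ steps. We use $\alpha=LT^2$ and the learning rate $\eta=1/(\alpha^2L\sqrt T)$.

**Theorem 4.** *There are $T_0$ and $C$, independent of the depth and the data, such that for all $T\ge T_0$ and all $\omega$,*

$$
\frac1T\sum_{t<T}\mathbb E\,\mathcal L(\alpha f_{\theta^t})\le\mathcal L(H_\omega)+C(1+\|\omega\|^2)\big(T^{-1/2}+L^{-1/2}\big).
$$

*Hence, for every data distribution on the sphere and every $\zeta>0$, a single $T$ works for all large depths: the expected accuracy of a random iterate is within $\zeta$ of that of the best even classifier.*

*Proof.* Let $\Delta^t=\theta^t-\theta^0$. By induction on $t$, Lemmas 9 and 10 give

$$
|\Delta^t|_1\le CT\eta\alpha L=C/(LT^{3/2}).
$$

For $T\ge T_0$, this is small enough for Lemma 9 to keep applying.

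Let $\Delta^*$ combine the perturbations of Lemma 10 with the vectors $\omega(z_\ell)/(\alpha\kappa(L-2))$. Then

$$
\mathbb E|\Delta^*|^2\le\frac{C\|\omega\|^2}{\alpha^2L},\qquad\mathbb E\,\alpha|\Delta^*|_1\le C\|\omega\|.
$$

The function $\hat H(x)=\alpha\nabla f_{\theta^0}(x)\cdot\Delta^*$ is an average of $L-2$ independent terms with mean $H_\omega(x)$. So $\mathbb E|\hat H(x)-H_\omega(x)|\le C\|\omega\|/\sqrt L$.

Put $H_t(x)=\alpha f_{\theta^t}(x)+\alpha\nabla f_{\theta^t}(x)\cdot(\Delta^*-\Delta^t)$. By Lemma 9,

$$
|H_t-\hat H|\le C\alpha L|\Delta^t|_1\big(|\Delta^t|_1+|\Delta^*|_1\big)\le C(1+\alpha|\Delta^*|_1)/T.
$$

Let $G^t$ be the stochastic gradient at the example $(x_t,y_t)$, so that $|G^t|^2\le C\alpha^2L$. Then

$$
\begin{aligned}
(1-\alpha y_tf_{\theta^t}(x_t))_+-(1-y_tH_t(x_t))_+&\le G^t\cdot(\Delta^t-\Delta^*)&&\text{Convexity}\\
&=\frac{|\Delta^t-\Delta^*|^2-|\Delta^{t+1}-\Delta^*|^2}{2\eta}+\frac\eta2|G^t|^2&&\text{SGD step.}
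\end{aligned}
$$

Average over $t$ and take expectations. The right side telescopes to at most $C(1+\|\omega\|^2)/\sqrt T$. The hinge loss is 1-Lipschitz, so the stated bound follows.

For the last claim, identify $x$ with $-x$. On this quotient, the excess classification error is at most the excess hinge loss [28]. By Lemma 11, the infimum of $\mathcal L(H_\omega)$ equals the infimum of $\mathcal L$ over all even measurable functions. ∎

## 5 Comparison with published experiments

We ran no experiments. Our theorems are asymptotic, so the comparison is qualitative.

In Table 1 of [1], the accuracy of bias-free RBA on MNIST falls from 99.4% at four layers to 9.8% at five. Lemma 1 suggests such a cliff: once activations are small, each further layer roughly doubles their number of leading zeros. With a bias the decline is gradual. On SVHN, accuracy falls from 93.0% at three layers to 87.1% at six.

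For tanh networks, the trainable depth measured in [4] peaks at the transition and decreases on both sides, in line with Theorems 2 and 3.

## 6 Conclusion

Without a bias, deep RBA networks collapse at every standard initialization. With a bias they obey the same law as tanh networks, and noisy gradient descent needs exponential time away from the edge of chaos. The sign symmetry restricts what a capsule network can represent, but it is compatible with training at any depth.

Our results have the following limits.

- The width is fixed, and we do not track how the constants depend on it.
- Theorem 2 concerns the hinge loss and clipped population gradients with a small amount of noise. Other losses and small batches remain open.
- Theorem 3 uses restarts. It does not show that a single run is efficient at the edge of chaos.
- Theorem 4 works in the lazy regime, with the small margin $1/\alpha$.
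- EM-routing passes activations between layers without a weight matrix. It is not of the form (1) and is not covered.

## References

[1] D. Peer, S. Stabinger, A. Rodríguez-Sánchez. Limitation of capsule networks. arXiv:1905.08744.

[2] G. Hinton, A. Krizhevsky, S. Wang. Transforming auto-encoders. ICANN, 2011.

[3] S. Sabour, N. Frosst, G. Hinton. Dynamic routing between capsules. NeurIPS, 2017.

[4] S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.

[5] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.

[6] M. Mitterreiter, M. Koch, J. Giesen, S. Laue. Why capsule neural networks do not scale. AAAI, 2023.

[7] M. Everett, M. Zhong, G. Leontidis. Vanishing activations: a symptom of deep capsule networks. arXiv:2305.11178.

[8] J. Gugglberger, D. Peer, A. Rodríguez-Sánchez. Training deep capsule networks with residual connections. arXiv:2104.07393.

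[9] L. Xiao, J. Pennington, S. Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML, 2020.

[10] C. Kogler, T. Schwarz, S. Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949.

[11] A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582.

[12] Clustering and trainability thresholds for deep stochastic transformers. arXiv:2612.46652.

[13] O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.

[14] W. Hu, L. Xiao, J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. ICLR, 2020.

[15] P. Cheridito, A. Jentzen, F. Rossmannek. Non-convergence of stochastic gradient descent in the training of deep neural networks. arXiv:2006.07075.

[16] P. Baxendale, D. Stroock. Large deviations and stochastic flows of diffeomorphisms. Probab. Theory Related Fields, 1988.

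[17] D. Dolgopyat, V. Kaloshin, L. Koralov. Sample path properties of the stochastic flows. Ann. Probab., 2004.

[18] A. Blumenthal, M. Coti Zelati, R. Gvalani. Exponential mixing for random dynamical systems and an example of Pierrehumbert. Ann. Probab., 2023.

[19] M. Hairer, J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. Seminar on Stochastic Analysis, Random Fields and Applications VI, 2011.

[20] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.

[21] E. Abbe, E. Cornacchia, J. Hązła, D. Kougang-Yombi. Learning high-degree parities: the crucial role of the initialization. arXiv:2412.04910.

[22] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[23] Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. arXiv:1909.12292.

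[24] L. Chizat. The hidden width of deep ResNets. arXiv:2509.10167.

[25] P. Kidger, T. Lyons. Universal approximation with deep narrow networks. COLT, 2020.

[26] A. Carbery, M. Christ, J. Wright. Multidimensional van der Corput and sublevel set estimates. J. Amer. Math. Soc., 1999.

[27] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

[28] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. Ann. Statist., 2004.
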